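# Connectivity thresholds for estimation of variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well connected a mobility network must be to guarantee that the variance of firm effects can be estimated. The setting is the two-period, two-way fixed effects model with bounded firm effects and independent errors whose variances are bounded but otherwise unrestricted. For a network with $J$ firms and Cheeger constant $\mathcal C$, Kline, Saggio, and Sølvsten state that $\sqrt J\mathcal C\to\infty$ suffices for consistency of their leave-out estimator. We construct networks meeting this condition on which no estimator is uniformly consistent, even with standard normal errors and leverages of one half. When leverages are bounded away from one, the sharp condition is $J^{1/3}\mathcal C\to\infty$. When the network is only required to stay connected after dropping any one mover, the sharp condition for the leave-out estimator is $J^{1/4}\mathcal C\to\infty$. A new unbiased estimator, built from a nowhere-zero flow, is consistent on all such networks once $J^{1/3}\mathcal C/\log J\to\infty$, which is optimal up to the logarithm. The sharp condition for ruling out weak identification is $J^{1/4}\mathcal C\to\infty$.

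&nbsp;

Wage decompositions in the tradition of Abowd, Kramarz, and Margolis (1999) compare firms through the workers who move between them. When movers are scarce, the dispersion of estimated firm effects overstates the truth (Andrews et al., 2008). Kline, Saggio, and Sølvsten (2020, henceforth KSS) remove this bias under arbitrary heteroscedasticity on any network that remains connected when one mover is dropped. An unbiased estimate may nonetheless be too noisy to use, and its noise depends on the bottlenecks in the network.

KSS summarize bottlenecks by the Cheeger constant $\mathcal C$. They call a network of $J$ firms *strongly connected* if $\sqrt J\mathcal C\to\infty$, and state that this property delivers consistency and excludes weak identification. (We refer throughout to the arXiv text, where the statement appears in Section 7.) The spectral gap bound in their argument is of order $\mathcal C^2$, so the argument supports only the stronger requirement $J^{1/4}\mathcal C\to\infty$. This paper asks which exponent is correct, and whether another estimator could do better.

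Our first result is that the exponent for consistency is $1/3$ when leverages are bounded away from one. We bound the variance of the leave-out estimator on every such network, and exhibit networks on which no estimator improves on the bound by more than a constant factor, short of the trivial bound of one. Some of these networks are strongly connected yet admit no uniformly consistent estimator.

Next, we drop the bound on leverages, which the pruning used in applications does not enforce. The exponent for the leave-out estimator then falls to exactly $1/4$. This loss is avoidable. We construct a different unbiased estimator that attains the bounded-leverage rate, up to logarithms, on every leave-one-out connected network. It averages products of wage changes along pairs of edge-disjoint paths, which Seymour's (1981) six-flow theorem allows us to spread evenly over the network. On some networks its error vanishes while the error of the leave-out estimator diverges.

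Finally, we show that the exponent for excluding weak identification is $1/4$. A strongly connected network can produce a limit distribution with infinitely many $\chi^2$ terms.

## 1 Variance Components on a Mobility Network

Consider the first-differenced model
$$y_g=\psi_{j(g,2)}-\psi_{j(g,1)}+\varepsilon_g\qquad(g=1,\dots,N),$$
where mover $g$ leaves firm $j(g,1)$ for a different firm $j(g,2)$. The $J\ge2$ firms and $N$ movers are the vertices and edges of a non-random connected multigraph. In matrix form $y=\mu+\varepsilon$ with $\mu=X\psi$.

Firm $j$ has $n_j$ person-year observations. This count includes any stayers, so it is at least the degree of $j$. Let $n=\sum_jn_j$ and $\omega_j=n_j/n$. The target is
$$\theta=\operatorname{Var}_\omega(\psi)=\psi'A\psi,\qquad A=\operatorname{diag}(\omega)-\omega\omega'.$$

Writing $\partial S$ for the movers between a set of firms $S$ and its complement, the Cheeger constant is
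$$\mathcal C=\min_{S:\,0<\omega(S)\le1/2}\frac{|\partial S|}{n\,\omega(S)}\in(0,1].$$
When all workers move, as KSS assume in their discussion of connectivity, this is their constant.

**Assumption 1.** (i) The errors are independent with mean zero and variances $\sigma_g^2\le1$. (ii) $\max_j|\psi_j|\le1$. (iii) The network remains connected when any one mover is deleted.

Other bounds in (i) and (ii) are handled by rescaling. Part (iii) implies $n\ge2N\ge2J$. We write $\lesssim$ for inequality up to a universal constant.

### 1.1 Estimator

Let $P=X(X'X)^\dagger X'$, $M=I-P$, and $B=X(X'X)^\dagger A(X'X)^\dagger X'$. Denote the nonzero eigenvalues of $B$ by $\lambda_1\ge\dots\ge\lambda_{J-1}$. These are the eigenvalues of the matrix $\tilde A$ in KSS. Assumption 1(iii) is equivalent to $\bar P:=\max_gP_{gg}<1$. The leave-out estimator is
$$\hat\theta=y'By-y'DMy,\qquad D=\operatorname{diag}(B_{gg}/M_{gg}).$$

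All estimators that we analyze have the form $y'Cy$, where $C$ is symmetric with zero diagonal and $\mu'C\mu=\theta$. Any such estimator is unbiased, and
$$\mathbb V[y'Cy]=4\sum_g(C\mu)_g^2\sigma_g^2+2\sum_{g,h}C_{gh}^2\sigma_g^2\sigma_h^2\le\|2C\mu\|^2+2\|C\|_F^2.\tag{1}$$

### 1.2 Relation to Existing Approaches

KSS control $\sum_k\lambda_k^2$ by replacing every eigenvalue with the largest. This gives a bound of order $J/(n^2\mathcal C^4)$, which they use together with a bound on $\bar P$. The extension to clustered data by Kolesár et al. (2026) also keeps leverages away from one. Jochmans and Weidner (2019) relate the precision of least squares effects to the spectral gap, and Cheng, Ho, and Schorfheide (2025) study shrinkage of the effects under limited mobility. We know of no earlier lower bound, valid for all estimators of $\theta$, in terms of $\mathcal C$.

Multiplying estimates from disjoint subsamples is a familiar way to remove bias. KSS use edge-disjoint paths for their standard errors, and Kline (2025) uses edge-disjoint spanning trees. Our contribution in Section 4 is to choose path pairs whose average has nearly optimal worst-case variance under Assumption 1(iii) alone.

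### 1.3 Finite Sample Properties

**Lemma 1.** *Under Assumption 1(iii),*

1. $\dfrac1{2n}\le\lambda_{J-1}\le\lambda_1\le\dfrac2{n\mathcal C^2}$,
2. $\operatorname{trace}(B)\le\dfrac{J-1}{n\mathcal C}$,
3. $\max_gD_{gg}\le\dfrac8{n\mathcal C^2}$.

Part 1 is standard. Part 2, a consequence of Kirchhoff's forest formula, shows that the average eigenvalue involves only one power of $\mathcal C$. It also bounds the bias of the plug-in estimator $y'By$. Part 3 controls the correction weights however close the leverages are to one.

### 1.4 Consistency

**Theorem 1.** *Under Assumption 1,*
$$\mathbb V[\hat\theta]\le\frac8{n\mathcal C^2}+\frac J{n^2\mathcal C^3}\left(20+\min\left\{\frac{32}{1-\bar P},\ \frac{576}{\mathcal C}\right\}\right).$$
*Hence $\hat\theta$ is consistent if $J^{1/4}\mathcal C\to\infty$. If $\bar P$ is bounded away from one, $J^{1/3}\mathcal C\to\infty$ suffices.*

With bounded leverages, the variance is at most a constant times
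$$r:=\frac1{n\mathcal C^2}+\frac J{n^2\mathcal C^3}\le\frac1{J\mathcal C^3}.$$
This rate is the benchmark for the rest of the paper.

## 2 Examples

Three networks show that the exponents cannot be improved. In each of them all workers move and $K\ge2$.

**Example 1 (Star of chains).** A hub firm is the common starting point of $K$ chains, each containing $\ell$ further firms. Neighboring firms are linked by $w\ge2$ movers. Then
$$J=K\ell+1,\qquad n=2wK\ell,\qquad P_{gg}=1/w,\qquad\mathcal C=1/(2\ell-1).$$

**Example 2 (Loops with alternating links).** A hub lies on $K$ otherwise disjoint loops. Each loop has positions $0,1,\dots,2\ell$, where $0$ and $2\ell$ are both the hub. One worker moves from position $i-1$ to $i$ when $i$ is odd, and two do so when $i$ is even. Then
$$J=K(2\ell-1)+1,\qquad n=6K\ell,\qquad 1/(3\ell)\le\mathcal C\le1/\ell.$$

**Example 3 (Ring of markets).** An even number $\ell\ge4$ of large firms are arranged in a circle. Between each adjacent pair lie $K$ small firms, each linked to both large firms by one mover. Then
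$$J=\ell(K+1),\qquad n=4K\ell,\qquad P_{gg}\le3/4,\qquad\mathcal C=1/\ell.$$

## 3 Lower Bounds

### 3.1 Arbitrary Estimators

**Theorem 2.** *Consider Example 1 with independent standard normal errors. For every estimator $T$ there is a $\psi$ with $\max_j|\psi_j|\le1$ such that*
$$\mathbb P\left(|T-\theta|\ge\tfrac1{60}\min\{1,r\}^{1/2}\right)\ge\tfrac14.$$

By varying $(K,\ell,w)$, Example 1 matches any $(n,J,\mathcal C)$ with $n\ge2J$ and $\mathcal C\ge1/J$ up to constant factors. In this range, $\min\{1,r\}$ is therefore the minimax mean squared error rate on the least favorable networks with bounded leverage. The leave-out estimator, truncated to $[0,1]$, attains it.

**Remark 1.** Take $w=2$ and $K=m\ell^2$, with $m$ a fixed integer and $\ell\to\infty$. Then $\sqrt J\mathcal C\to\infty$ and Assumption 1 of KSS holds, but $r$ stays bounded away from zero. Strong connectivity thus does not imply consistency. Since $J^{1/3}\mathcal C\to m^{1/3}/2$, no fixed lower bound on $J^{1/3}\mathcal C$ suffices either. This contradicts only the sufficient condition in KSS, not their results stated in terms of eigenvalues or their block model calculations.

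### 3.2 The Leave-Out Estimator

**Theorem 3.** *Consider Example 2 with $\ell\ge96$ and independent standard normal errors. Let $\psi$ equal one at odd positions and zero at even positions. There is a universal $c>0$ such that*
$$\mathbb P\left((\hat\theta-\theta)^2\ge\frac c{J\mathcal C^4}\right)\ge c.$$

Taking $K=m\ell^3$ shows that $J^{1/4}\mathcal C\to\infty$ cannot be weakened for the leave-out estimator.

The difficulty arises because the single movers on a loop share one noisy leave-out residual. The correction multiplies it by a weighted sum of their wage changes, all of which have mean one. Wage changes summed along a full path would instead telescope to a bounded mean. The next section builds on this observation.

## 4 Estimation Without a Leverage Bound

### 4.1 Estimator

Let $U$ and $V$ be independent draws from $\omega$, so that $\theta=\frac12\mathbb E^*(\psi_V-\psi_U)^2$. Here $\mathbb E^*$ averages over auxiliary draws that do not involve the outcomes.

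**Lemma 2.** *Under Assumption 1(iii), one can draw, jointly with $(U,V)$, two edge-disjoint simple paths from $U$ to $V$ with the following properties. Together they contain at most $L$ movers, and each mover lies on one of them with probability at most $\rho$, where*
$$L\lesssim\frac{\log n}{\mathcal C},\qquad\rho\lesssim\frac{\log n}{n\mathcal C}.$$

Menger's theorem supplies two disjoint paths for each pair of firms. The content of the lemma is that they can be short and that no mover is used too often.

Let $a,b\in\{0,\pm1\}^N$ be the signed indicators of the two paths, with $a=b=0$ when $U=V$. The *two-path estimator* is
$$\tilde\theta=\tfrac12\mathbb E^*[(a'y)(b'y)]=y'\tilde Cy,\qquad\tilde C=\tfrac14\mathbb E^*[ab'+ba'].$$
Disjointness gives $\tilde C$ a zero diagonal. Moreover $a'\mu=b'\mu=\psi_V-\psi_U$, so $\tilde\theta$ is unbiased.

### 4.2 Consistency

**Theorem 4.** *Suppose Assumption 1 holds.*

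1. *The two-path estimator satisfies*
$$\mathbb V[\tilde\theta]\lesssim\frac{\log^2n}{n\mathcal C^2}+\frac{N\log^3n}{n^2\mathcal C^3}\lesssim\frac{\log^3J}{J\mathcal C^3},$$
*and is therefore consistent if $J^{1/3}\mathcal C/\log J\to\infty$.*
2. *There is an unbiased quadratic estimator $\tilde\theta^*$ with $\mathbb V[\tilde\theta^*]\lesssim r\log^6n$.*

Neither bound involves leverages. Part 2 replaces $N$ with $J$ by smoothing $\tilde C$ within densely connected parts of the network.

Together with Theorem 2, this shows that unknown heteroscedasticity and leverages near one cost at most logarithmic factors in the worst case. The leave-out estimator pays a polynomial factor. In Example 2 with $\ell$ of order $J^{0.3}$ and $\psi$ as in Theorem 3, its variance grows at least as fast as $J^{0.2}$, while that of $\tilde\theta$ is $O(J^{-0.1}\log^3J)$.

**Remark 2.** Part 1 uses Assumption 1(ii) only through $\theta\le1$. It therefore also dispenses with the bound on the regression function imposed by KSS.

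## 5 Weak Identification

The normal approximation in KSS requires $\lambda_1^2/\sum_k\lambda_k^2\to0$. Their weak identification theory allows a fixed number $q$ of eigenvalues to violate this requirement.

**Theorem 5.**

1. *Under Assumption 1(iii), $\lambda_1^2/\sum_k\lambda_k^2\le16/((J-1)\mathcal C^4)$.*
2. *Consider Example 3 with $\sqrt J\mathcal C\to\infty$ and $J\mathcal C^4\to\kappa\in[0,\infty)$. Then $\lambda_q^2/\sum_k\lambda_k^2$ has a positive limit for every fixed $q$. If $\psi=0$ and the errors are independent standard normal, then*
$$n\mathcal C^2\hat\theta\xrightarrow{d}\frac2{\pi^2}\sum_{k=1}^\infty\frac{W_k-2}{k^2}+2\sqrt\kappa\,Z,$$
*where $W_k\sim\chi_2^2$ and $Z\sim\mathcal N(0,1)$ are mutually independent.*

Part 1 is what the argument in KSS establishes, and part 2 shows that it is sharp. In the ring, every split into two arcs is a bottleneck, so no finite $q$ describes the limit.

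## 6 Conclusion

Under Assumption 1, the Cheeger constant needed to guarantee consistent estimation of the variance of firm effects is of order $J^{-1/3}$, up to a logarithm. The leave-out estimator reaches this boundary when leverages are bounded away from one, and stops at $J^{-1/4}$ otherwise. Averaging over pairs of disjoint paths recovers the difference.

These are worst-case statements, and a particular network may be much easier than its Cheeger constant suggests. We have not determined whether the logarithms in Theorem 4 are necessary. Nor do we provide standard errors or a large-scale implementation for the two-path estimator.

## Appendix A: Proofs

The proofs follow the order of the text. They use four published results.

**(F1) Cheeger's inequality** (Chung, 1997, Chapter 2). For every $f\in\mathbb R^J$, $\|Xf\|^2\ge\frac12n\mathcal C^2\operatorname{Var}_\omega(f)$. Stayers are accommodated by self-loops that raise the degree of firm $j$ to $n_j$.

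**(F2) Kirchhoff's formula** (see Lyons and Peres, 2016, Chapter 4). Suppose a connected multigraph has $\tau$ spanning trees. The effective resistance $R(u,v)=(e_u-e_v)'(X'X)^\dagger(e_u-e_v)$ equals $\tau^{-1}$ times the number of two-component spanning forests that separate $u$ from $v$.

**(F3) Six-flow theorem** (Seymour, 1981). The edges of a bridgeless multigraph can be oriented and given weights in $\{1,\dots,5\}$ so that incoming and outgoing weights agree at every vertex.

**(F4) Directed uniform flows** (Leighton and Rao, 1999). Suppose that in a capacitated directed graph on $n\ge2$ nodes, the capacity leaving every node set $S$ is at least $\alpha|S|(n-|S|)$. Then $c_0\alpha/\log n$ units can be sent simultaneously from every node to every other node within the capacities, where $c_0>0$ is universal.

### A.1 Variance Components on a Mobility Network

**Proof of Lemma 1.** The range of $B$ is that of $X$, and $(Xf)'B(Xf)=\operatorname{Var}_\omega(f)$. Part 1 follows from (F1) and the inequality $\|Xf\|^2\le2\sum_jn_j(f_j-\omega'f)^2$.

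For part 2, write $A=\frac12\sum_{u,v}\omega_u\omega_v(e_u-e_v)(e_u-e_v)'$. For a two-component spanning forest $F$, let $S_F$ be a component with $\omega(S_F)\le1/2$. By (F2),
$$\operatorname{trace}(B)=\frac12\sum_{u,v}\omega_u\omega_vR(u,v)=\frac1\tau\sum_F\omega(S_F)(1-\omega(S_F))\le\frac1{\tau n\mathcal C}\sum_F|\partial S_F|.$$
Adding an edge of $\partial S_F$ to $F$ produces a spanning tree with one marked edge, and this map is a bijection. Hence $\sum_F|\partial S_F|=(J-1)\tau$.

For part 3, note that every cut contains at least two movers. Deleting mover $g$ while keeping the weights $n_j$ therefore leaves a Cheeger constant of at least $\mathcal C/2$. Let $f=(X'X)^\dagger X'e_g$, so that $Xf=Pe_g$ and $\operatorname{Var}_\omega(f)=B_{gg}$. Applying (F1) to the network without $g$ gives
$$B_{gg}\le\frac8{n\mathcal C^2}\sum_{h\ne g}P_{hg}^2=\frac8{n\mathcal C^2}P_{gg}M_{gg}.\qquad\blacksquare$$

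**Proof of Theorem 1.** Apply (1) with $C=B-(DM+MD)/2$. Since $BM=0$, Lemma 1 gives
$$\|C\|_F^2\le\|B\|_F^2+\sum_gD_{gg}^2M_{gg}\le\left(\lambda_1+\max_gD_{gg}\right)\operatorname{trace}(B)\le\frac{10J}{n^2\mathcal C^3}.$$
The two terms of $2C\mu=2B\mu-MD\mu$ are orthogonal. Because $\theta\le1$ and $|\mu_g|\le2$,
$$\|2C\mu\|^2\le4\lambda_1\theta+\|D\mu\|^2\le\frac8{n\mathcal C^2}+4\sum_gD_{gg}^2.$$

We bound the last sum in two ways. First, $D_{gg}\le B_{gg}/(1-\bar P)$ gives $\sum_gD_{gg}^2\le8J/((1-\bar P)n^2\mathcal C^3)$. Second, leverages sum to $J-1$, so fewer than $2J$ of them exceed one half. All other movers have $D_{gg}\le2B_{gg}$. Thus
$$\sum_gD_{gg}^2\le\frac{128J}{n^2\mathcal C^4}+\frac{16J}{n^2\mathcal C^3}\le\frac{144J}{n^2\mathcal C^4}.$$
This proves the variance bound. The consistency claims follow from $n\ge2J$. $\blacksquare$

### A.2 Examples

In Examples 1 and 2, a lower bound on $|\partial S|/(n\omega(S))$ over all nonempty sets avoiding the hub is a lower bound on $\mathcal C$. Indeed, a set containing the hub with $\omega(S)\le1/2$ has the same boundary as its complement and no more weight.

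Each chain met by a hub-free set contributes at least $w$ boundary movers and at most $w(2\ell-1)$ person-years. Each loop met contributes at least two boundary movers and at most $6\ell$ person-years. Taking one whole chain or loop, without the hub, gives the upper bounds. The links in Example 1 form a tree, so fitted values are link means and $P_{gg}=1/w$.

In Example 3, a set containing some but not all large firms has at least $2K$ boundary movers. Half of the ring attains this with $2K\ell$ person-years. Every other set with $0<\omega(S)\le1/2$ has ratio one. Hence $\mathcal C=1/\ell$. Symmetries of the network carry any edge to any other, so $P_{gg}=(J-1)/N\le3/4$.

### A.3 Lower Bounds

**Proof of Theorem 2.** We use the standard testing bound. Suppose two priors induce data distributions within total variation $1/2$, and their values of $\theta$ lie on opposite sides of a gap of length $\Delta$. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ at some point of their supports.

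Let $t_j=i/\ell$ when firm $j$ is $i$ steps from the hub. Under $\omega$, $t$ has mass $1/(2\ell)$ at $0$ and at $1$, and mass $1/\ell$ at each interior grid point. Hence $\operatorname{Var}_\omega(t)=1/12+1/(6\ell^2)\ge1/12$.

***Two points.*** Compare $\psi=t$ with $\psi=(1-\delta)t$, where $\delta^2=\min\{1,\ell/(Kw)\}$. The squared distance between the mean vectors is $Kw\delta^2/\ell\le1$, so the total variation is below $1/2$. The targets differ by at least $\delta/12$.

***Random signs.*** This step follows the method of Ingster and Suslina (2003). Compare $\psi=0$ with the prior that sets $\psi_j=\eta\xi_kt_j$ on chain $k$. Here the $\xi_k$ are independent uniform signs and $\eta^2=\min\{1,\ell/(w\sqrt K)\}$. Writing $\bar\xi$ for the average sign, every draw has
$$\theta=\eta^2\Big(\sum_j\omega_jt_j^2-\bar\xi^2(\omega't)^2\Big)\ge\eta^2/12.$$
The mean vector on one chain has squared norm $v=w\eta^2/\ell$. The $\chi^2$ divergence of the mixture from the null is therefore
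$$\cosh(v)^K-1\le e^{Kv^2/2}-1\le e^{1/2}-1<1,$$
and the total variation is again below $1/2$.

***Conclusion.*** We have $1/(n\mathcal C^2)\le2\ell/(Kw)$ and $J/(n^2\mathcal C^3)\le4\ell^2/(w^2K)$. Hence $\max\{\delta^2,\eta^4\}\ge\min\{1,r\}/6$. The claim follows because $24\sqrt6<60$. $\blacksquare$

**Proof of Theorem 3.** For a given loop, let $z\in\mathbb R^N$ equal $1$ on its single movers, $1/2$ on its paired movers, and zero elsewhere. Then $X'z=0$ and $\|z\|^2=3\ell/2$. These $K$ vectors and the within-pair differences form an orthogonal basis for the range of $M$. Thus $M_{gg}=2/(3\ell)$ for single movers and $M_{gg}\ge1/2$ for paired movers.

***Correction weights.*** We have $B_{gg}=\operatorname{Var}_\omega(f)$, where $f_j$ is the weight on $y_g$ in the least squares estimate of $\psi_j-\psi_{\rm hub}$. The function $f$ vanishes at the hub and off the loop of $g$. Its support therefore has weight at most $1/K\le1/2$, and Cauchy–Schwarz gives $B_{gg}\ge\frac12\sum_j\omega_jf_j^2$.

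For $j$ on the loop, least squares averages the estimates along the two arcs from the hub, with weights inversely proportional to their variances. At position $i$, the variance along the first arc is within $1/4$ of $3i/4$, and the two variances sum to $3\ell/2$. Both weights are thus at least $1/6$ when $\ell/2\le i\le3\ell/2$. These firms have total weight at least $1/(2K)$.

For single movers it follows that $B_{gg}\ge1/(144K)$ and $D_{gg}\ge\ell/(96K)$. For paired movers $|f_j|\le1/2$, so $D_{gg}\le1/(2K)$.

***Variance.*** Single movers have $\mu_g=1$ and paired movers have $\mu_g=-1$. For $\ell\ge96$,
$$z'D\mu\ge\frac{\ell^2}{96K}-\frac\ell{2K}\ge\frac{\ell^2}{192K}.$$
Summing over loops and using the equality in (1),
$$\mathbb V[\hat\theta]\ge\|MD\mu\|^2\ge K\frac{(z'D\mu)^2}{\|z\|^2}\gtrsim\frac{\ell^3}K\gtrsim\frac1{J\mathcal C^4}.$$
A polynomial $Y$ of degree two in Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality now gives $\mathbb P((\hat\theta-\theta)^2\ge\mathbb V[\hat\theta]/2)\ge1/324$. $\blacksquare$

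### A.4 Estimation Without a Leverage Bound

**Proof of Lemma 2.** We orient the network, route traffic along directed paths, and then subtract a return trip from an outward trip.

***Orientation.*** Orient the edges as in (F3). Equal weights cross any cut in the two directions, so at least one sixth of its edges point each way. Put $\gamma=\mathcal C/6$. Every set $S$ then has at least
$$n\gamma\min\{\omega(S),1-\omega(S)\}\tag{2}$$
outgoing edges, and at least this many incoming edges.

***Reduction to edge lengths.*** We claim that there are random directed simple paths $\Gamma_{uv}$ from $u$ to $v$ with at most $L_0\lesssim(\log n)/\gamma$ edges such that
$$\max_g\mathbb P^*(g\in\Gamma_{UV})\le\rho_0\lesssim(\log n)/(n\gamma).$$
By the minimax theorem, it is enough to fix lengths $z_g\ge0$ with $\sum_gz_g=1$ and find directed paths of at most $L_0$ edges whose expected $z$-length is at most $\rho_0$. Walks suffice, since erasing loops shortens them.

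***A core.*** Replace firm $j$ by $n_j$ nodes, joined in both directions by arcs of capacity $n^2$ and length zero. Attach the firm's edges to one of these nodes, with capacity one and length $z_g+1/n$. By (2), (F4) applies with $\alpha=\gamma/n$. The edge lengths sum to at most two, so the resulting directed distance $d$ satisfies
$$\mathbb E^*d(U,V)\le\Delta:=\frac{2\log n}{c_0n\gamma}.$$
Some firm $o$ therefore has $\mathbb E^*[d(o,V)+d(V,o)]\le2\Delta$. By Markov's inequality, $S_0=\{v:d(o,v)+d(v,o)\le4\Delta\}$ has weight at least $1/2$. Any ordered pair of firms in $S_0$ is joined through $o$ by a directed walk with $z$-length at most $8\Delta$ and at most $8n\Delta$ edges.

***Reaching the other firms.*** Let $H=16(\log n)/\gamma$. Let $d^*(v)$ be the least $z$-length of a directed path from $S_0$ to $v$ with at most $H$ edges, and $d^*(v)=\infty$ if there is none. We show that
$$\omega\{d^*>s\}\le\frac8{n\gamma s}\qquad\text{for all }s>0.\tag{3}$$

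Fix $s$ and put $\eta=s/H$. Let $d_\eta(v)$ be the distance from $S_0$ to $v$ under the lengths $z_g+\eta$, and let $x(t)=\omega\{d_\eta>t\}\le1/2$. Since $d_\eta(v)\le s$ implies $d^*(v)\le s$, it suffices to bound $x(s)$. We may assume $x(s)>0$, in which case $x(s)\ge1/n$.

For $t\in[0,s]$, at least $n\gamma x(t)$ edges enter $\{d_\eta>t\}$. Call $t$ *fast* if at least $n\gamma x(t)/2$ of them have $z_g\le\eta$. The heads of those edges have $d_\eta\le t+2\eta$. They also have total weight at least $\gamma x(t)/2$, because $n_j$ is at least the degree of $j$. So at a fast level,
$$x(t+2\eta)\le(1-\gamma/2)x(t).$$

A family of fast levels spaced at least $2\eta$ apart thus has at most $1+(2/\gamma)\log(n/2)\le(2/\gamma)\log n$ members. Intervals of length $4\eta$ around a maximal family cover all fast levels. The fast levels therefore have measure at most $8\eta(\log n)/\gamma=s/2$.

Each remaining level is crossed by at least $n\gamma x(s)/2$ edges with $z_g>\eta$. Each such edge crosses levels of total measure at most $z_g+\eta\le2z_g$. Hence $(s/2)\,n\gamma x(s)/2\le2$, which proves (3).

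The left side of (3) is either zero or at least $1/n$, so it vanishes for $s>8/\gamma$. Integrating gives $\mathbb E^*d^*(V)\le8(1+\log n)/(n\gamma)$. Reversing all edges gives the same bound for paths into $S_0$. Traveling from $U$ into $S_0$, through $o$, and out to $V$ proves the claim with
$$L_0=2H+8n\Delta,\qquad\rho_0=8\Delta+\frac{16(1+\log n)}{n\gamma}.$$

***Two disjoint paths.*** Given $U\ne V$, draw $\Gamma_{UV}$ and $\Gamma_{VU}$, with indicator vectors $p$ and $\tilde p$. Both follow the same orientation, so shared edges cancel in $p-\tilde p$. This difference is a flow of value two from $U$ to $V$ with entries in $\{0,\pm1\}$. It decomposes into two edge-disjoint simple paths from $U$ to $V$ and some cycles, which we discard. Since $(V,U)$ has the same law as $(U,V)$, the lemma holds with $L=2L_0$ and $\rho=2\rho_0$. $\blacksquare$

**Proof of Theorem 4.**

***Part 1.*** Let $s_g=|a_g|+|b_g|\in\{0,1\}$. Then $|\tilde C_{gh}|\le\frac14\mathbb E^*[s_gs_h]$. Every entry of $\tilde C$ is thus at most $\rho/4$ in absolute value, and every absolute row sum is at most $\rho L/4$. Consequently
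$$\|\tilde C\|_{\rm op}\le\rho L/4,\qquad\|\tilde C\|_F^2\le N\rho^2L/16.\tag{4}$$

Next, $2\tilde C\mu=\frac12\mathbb E^*[(a+b)(\psi_V-\psi_U)]$. For a unit vector $x$, we have $\mathbb E^*(x'(a+b))^2\le L\sum_gx_g^2\,\mathbb E^*s_g\le\rho L$. By Cauchy–Schwarz,
$$\|2\tilde C\mu\|^2\le\theta\rho L/2.\tag{5}$$
Substituting (4) and (5) into (1) gives the first inequality. The second follows from $N\le n/2$ and $n\ge2J$.

***Part 2: decomposition.*** We use recursive sparse cuts, as in Kannan, Vempala, and Vetta (2004). Set $\phi=1/(4\log_2n)$. The volume of a set of firms within a subgraph is the sum of their degrees in that subgraph. Start a round with all available edges as one piece, and repeat the following operations while either is possible.

- If a firm has degree below $8/\phi^2$ in its piece, remove it and place its edges in a remainder set $E_0$.
- If a set $S$ has at most half the volume of its piece and fewer than $\phi\operatorname{vol}(S)$ boundary edges, split the piece and defer those edges to the next round.

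At each split, charge $\phi$ to every edge endpoint in $S$. An endpoint is charged at most $\log_2n$ times, because the volume of its piece at least halves each time. A round therefore defers at most half of its edges, and there are at most $\log_2n$ rounds.

We obtain $|E_0|\lesssim J\log^3n$ and a partition of the other edges into pieces whose vertex counts sum to at most $J\log_2n$. Each piece has minimum degree at least $8/\phi^2$ and Cheeger constant at least $\phi$ relative to its own degrees.

For a piece $G$, let $X_G$ be its incidence matrix, $\Lambda_G$ its diagonal matrix of degrees, and $Q_G$ the projection onto the range of $X_G$. By (F1), the nonzero eigenvalues of $X_G\Lambda_G^{-1}X_G'$ are at least $\phi^2/2$. Hence
$$Q_G\preceq\frac2{\phi^2}X_G\Lambda_G^{-1}X_G'.\tag{6}$$
In particular, the diagonal entries of $Q_G$ are at most $1/2$. Let $Q$ be block diagonal, with the blocks $Q_G$ and an identity block on $E_0$. Then $Q\mu=\mu$.

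***Part 2: smoothing.*** Let $a_G$ be the restriction of $a$ to $G$. Because the path is simple, the entry of $X_G'a_G$ at firm $j$ lies in $\{0,\pm1\}$. It is nonzero only if the path uses an edge of $G$ at $j$, which has probability at most $\rho\Lambda_{G,jj}$. By (6),
$$\mathbb E^*\|Qa\|^2\le\rho|E_0|+\frac{2\rho}{\phi^2}J\log_2n\lesssim\rho J\log^3n,$$
and the same holds for $b$.

Put $\bar C=Q\tilde CQ$. Its nuclear norm is at most $\frac12\mathbb E^*[\|Qa\|\|Qb\|]$, and its operator norm is at most $\rho L/4$ by (4). Therefore
$$\|\bar C\|_F^2\lesssim\rho^2LJ\log^3n\lesssim\frac{J\log^6n}{n^2\mathcal C^3}.\tag{7}$$

***Part 2: removing the diagonal.*** The diagonal of $\bar C$ already vanishes on $E_0$. Define a diagonal matrix $\bar D$ by $\bar D_{gg}=\bar C_{gg}/(1-Q_{gg})$ off $E_0$ and $\bar D_{gg}=0$ on $E_0$. Let
$$C^*=\bar C-\tfrac12\left(\bar D(I-Q)+(I-Q)\bar D\right),\qquad\tilde\theta^*=y'C^*y.$$
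Then $C^*$ has zero diagonal and $\mu'C^*\mu=\theta$. Since $\|\bar D\|_F\le2\|\bar C\|_F$ and $|\mu_g|\le2$,
$$\|C^*\|_F\le3\|\bar C\|_F,\qquad\|2C^*\mu\|\le\|2\tilde C\mu\|+4\|\bar C\|_F.$$
Combining (1), (5), and (7) completes the proof. $\blacksquare$

### A.5 Weak Identification

**Proof of Theorem 5.** Part 1 follows from part 1 of Lemma 1.

In Example 3, the numbers $n\lambda_k$ are the reciprocals of the nonzero eigenvalues of the random walk Laplacian. On functions that are constant within each group of $K$ small firms, the walk is that on a cycle of length $2\ell$. These functions contribute the values
$$\nu_k=\frac1{1-\cos(\pi k/\ell)},\qquad k=1,\dots,2\ell-1.$$
Functions that vanish at large firms and sum to zero within each group contribute the value one, with multiplicity $m=\ell(K-1)$.

The hypotheses imply $\ell\to\infty$, $m/\ell^2\to\infty$, and $m/\ell^4\to\kappa$. We have $\nu_k=\nu_{2\ell-k}$, and $\nu_k/\ell^2\to2/(\pi^2k^2)$ for fixed $k$. Also $\nu_k/\ell^2\le1/(2k^2)$ for $k\le\ell$. By dominated convergence, $n^2\mathcal C^4\sum_k\lambda_k^2$ has a finite positive limit. Since $n\mathcal C^2\lambda_q\to2/(\pi^2\lceil q/2\rceil^2)$, the first claim follows.

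By symmetry, $D=dI$ with $d=\operatorname{trace}(B)/\operatorname{trace}(M)$. Here $\operatorname{trace}(M)=m+1$ and $n\operatorname{trace}(B)=m+O(\ell^2)$, so $nd\to1$. As $BM=0$ and $y$ is standard normal,
$$n\hat\theta\overset d=\sum_{k=1}^{2\ell-1}\nu_k(Z_k^2-1)+(\chi_m^2-m)-nd\,(\chi_{m+1}^2-m-1),$$
where the $Z_k$ are standard normal and all variables are independent.

Divide by $\ell^2$. Pairing $k$ with $2\ell-k$, the first term converges to the stated series, because the variances of its tails are uniformly small. The other two terms converge in sum to $\mathcal N(0,4\kappa)$. $\blacksquare$
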